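# Feedback Stabilization of Analytic Systems Using One-Hidden-Layer Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sontag proved that asymptotically controllable systems with a stabilizable linearization can be stabilized on compact sets by threshold nets with two hidden layers, and that one hidden layer is in general insufficient. It is shown here that one hidden layer suffices for every real-analytic system of this kind, and more generally for every smooth one satisfying a generic nonflatness condition. That condition cannot be omitted, even if the activation function is changed: a smooth planar system is given which no measurable one-hidden-layer feedback stabilizes. For merely continuous systems, the output weights that can occur in a stabilizing two-hidden-layer net are characterized in open-loop terms.

**Index Terms.** Threshold nets, analytic systems, discontinuous feedback, ridge functions.

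## I. INTRODUCTION

We study the stabilization of systems
$$x(t+1)=P(x(t),u(t)),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{1}$$
by feedback laws $u=K(x)$ computed by feedforward nets. Throughout, $P$ is continuous and $P(0,0)=0$.

The basic result is due to Sontag [12]. If every state can be steered asymptotically to the origin, and linear feedback stabilizes locally, then each compact set can be stabilized using two hidden layers of threshold units. He also constructed a system for which one hidden layer fails. His explanation was that stabilization requires discontinuous sections of open subsets of $\mathbb R^n\times\mathbb R^m$, which one-hidden-layer nets cannot always provide.

Our main result is that this failure is exceptional. It never occurs for polynomial or analytic systems, even those that admit no continuous stabilizer.

Later work has established the existence of discontinuous stabilizers in great generality [5], [8], and has examined which functions threshold nets compute exactly [4], [9]. We know of no earlier result that lowers the number of layers in Sontag's theorem for a general class of systems requiring discontinuous feedback. Like his, our results are existence theorems, and give no useful bound on the size of the first layer.

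### A. Summary of Results on Representability

A one-hidden-layer threshold net cannot confine a large jump to a small region, but it can make small jumps where they are needed. We show that a small perturbation by such a net moves the graph of any continuous map off a given analytic hypersurface containing no fiber $\{x\}\times\mathbb R^m$. The clearance obtained is *independent of the map being perturbed*, however steep that map is.

In the other direction, we extend the obstruction in [12, Prop. 3.8], which for ridge functions allows finitely many discontinuities in each profile, to all measurable sums of ridge functions.

### B. Summary of Control Results

We start from a piecewise constant stabilizer and interpolate continuously across thin strips around its switching surfaces. Inside the strips the control may be completely wrong. We then use small jumps to make trajectories step over the strips. Since the clearance does not depend on the thickness of the strips, the thickness can be chosen last.

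A trajectory may still be forced into a strip. For switching surfaces in general position, this happens only when the earlier controls have almost no influence on the present state. In that case any earlier wrong controls have done no harm.

## II. DEFINITIONS AND RESULTS

This section contains the statements. Those on nets are proved in Section III, and those on feedback in Section IV. "Smooth" means $C^\infty$, $B_r$ is the closed ball of radius $r$ about the origin, and $d$ denotes Euclidean distance, with $d(\cdot,\emptyset)=\infty$.

### A. Feedforward Nets

Let $\mathcal H(s)=1$ for $s>0$ and $\mathcal H(s)=0$ otherwise.

**Definition 2.1:** A *one-hidden-layer net* with activation $\theta:\mathbb R\to\mathbb R$ is a map
$$K(x)=w_0+\sum_{i=1}^k w_i\,\theta(v_i\cdot x+b_i),\qquad w_i\in\mathbb R^m .$$
It is a *threshold net* if $\theta=\mathcal H$. With *direct connections*, a linear term $Fx$ may be added. A *two-hidden-layer threshold net* is a map
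$$K(x)=c_0+\sum_{j=1}^w c_j\,\mathcal H(g_j(x)),\qquad c_j\in\mathbb R^m, \tag{2}$$
where the $g_j$ are scalar one-hidden-layer threshold nets.

### B. A Property of Sets

Fix $r>0$. Let $\mathcal N$ be the span of those functions $\mathcal H(v\cdot x+b)$ that vanish on $B_r$. Let $\mathcal S_N$ be the set of maps $h+J:\mathbb R^n\to\mathbb R^m$ such that:

- $h$ is continuous and vanishes on $B_{2r\sqrt n}$;
- $J$ has coordinates in $\mathcal N$ and takes at most $N$ values.

**Definition 2.2:** A compact set $Z\subseteq\mathbb R^n\times\mathbb R^m$ is *avoidable* if for all $N\ge1$ and $\eta>0$ there exist $N'\geq 1$ and $\tau>0$ with the following property. For every $\psi\in\mathcal S_N$ there is $\psi'\in\mathcal S_{N'}$ such that
$$|\psi'(x)-\psi(x)|\le\eta\quad\text{and}\quad d\big((x,\psi'(x)),Z\big)\ge\tau\qquad\text{for all }x.$$

It is essential that $N'$ and $\tau$ do not depend on $\psi$.

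### C. Results for Nets

**Proposition 2.3:** Let $Z$ be compact, with $|x|>2r\sqrt n$ for all $(x,u)\in Z$. Suppose that for each $(x_0,u_0)\in Z$ there is a smooth function $g$, vanishing on $Z$, such that $g(x_0,\cdot)$ has a nonzero Taylor series at $u_0$. Then $Z$ is avoidable.

**Proposition 2.4:** On any compact set, each element of $\mathcal S_N$ is a uniform limit of maps with coordinates in $\mathcal N$.

For the negative result, let $p=(5,0)\in\mathbb R^2$, let $C_*=\{x:|x-p|\le4\}$, and define an open subset of $\mathbb R^2\times\mathbb R$ by
$$\mathcal U=\{|x-p|<2,\ |u-1|<\tfrac15\}\ \cup\ \{|x-p|>1,\ |u|<\tfrac15\}.$$

**Proposition 2.5:** Let $f(x)=\sum_{i=1}^k\alpha_i(v_i\cdot x)$ on $\mathbb R^2$, with arbitrary functions $\alpha_i:\mathbb R\to\mathbb R$. If $f$ is Lebesgue measurable, then $(x,f(x))\notin\mathcal U$ for some $x\in C_*$.

### D. Results for Feedback

The system is *asymptotically controllable* if from each state some control sequence gives $x(t)\to0$. A feedback $K$ *stabilizes* $C$ if the origin is locally asymptotically stable for $x^+=P(x,K(x))$ and attracts every point of $C$. For $\omega\in(\mathbb R^m)^t$, we write $P(x,\omega)$ for the state reached from $x$ using $\omega$. For $t=0$ this is $x$.

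**Definition 2.6:** A smooth map is *flat* at a point if all its derivatives of positive order vanish there. The system (1) is *nonflat* if $P$ is smooth and, for each $x$ and $t\ge1$, the map $\omega\mapsto P(x,\omega)$ on $(\mathbb R^m)^t$ is either constant or flat at no point.

Every real-analytic system is nonflat. So is every smooth system for which the one-step maps $P(x,\cdot)$ are flat at no point, as one sees by differentiating in the last control. The latter condition is generic. The vanishing of all $u$-derivatives of orders $1,\dots,q$ has codimension at least $nq$ in the space of jets. For $nq>n+m$, Thom's transversality theorem [6] therefore excludes it for an open dense set of maps $P$ in the Whitney topology.

**Theorem 1:** Let (1) be nonflat and asymptotically controllable, and let the origin be locally asymptotically stable for $x^+=P(x,0)$. Then every compact set is stabilized by a one-hidden-layer threshold net.

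**Theorem 2:** Let (1) be nonflat and asymptotically controllable, with stabilizable linearization at the origin. Then every compact set is stabilized by a one-hidden-layer threshold net with direct connections.

Corollaries 2.6 and 2.7 of [12] give these conclusions with two hidden layers, without assuming nonflatness.

**Corollary 2.7:** For every real-analytic system, the stabilization theorems of [12] for threshold nets hold with one hidden layer in place of two.

The remaining layer cannot be removed, nor can its activation be made continuous, even for polynomial systems (Example 4.3). Nonflatness cannot be omitted either, whatever the activation.

**Theorem 3:** There is a smooth system with $n=2$, $m=1$ such that $P(x,0)=0$ near the origin, every state can be steered to $0$ in one step, and no Lebesgue measurable feedback of the form $\sum_{i=1}^k\alpha_i(v_i\cdot x)$ stabilizes $C_*$.

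This covers one-hidden-layer nets with direct connections and with a different measurable activation at each unit. We do not decide the case of nonmeasurable feedback laws.

Our last result needs no smoothness, and determines how small a second layer can be.

**Theorem 4:** Let the origin be locally asymptotically stable for $x^+=P(x,0)$, and let $C$ be compact. Let $c_0,\dots,c_w\in\mathbb R^m$ be such that
$$A=\Big\{c_0+\sum_{j=1}^w b_jc_j:\ b_j\in\{0,1\}\Big\}$$
contains $0$. Then some net (2) with these output weights stabilizes $C$ if and only if each state of $C$ can be steered asymptotically to $0$ by controls in $A$.

For instance, if controls in $\{0,1\}^m$ suffice in open loop, then $m$ second-layer units suffice in closed loop.

## III. AVOIDABLE SETS

Call a cube *remote* if it has the form $[b,b']^n$, with $2r<b<b'$, in some orthonormal basis. A remote cube is disjoint from $B_{2r\sqrt n}$. Every point outside that ball is interior to a remote cube: choose the basis so that all coordinates of the point are equal and positive.

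Put $a=2^{-n}$. The first lemma uses the parity coloring of a cubical grid, a device familiar from dimension theory.

**Lemma 3.1:** Let $Q$ be a remote cube, $g:Q\to\mathbb R$ continuous, and $\eta>0$. There are a continuous $h:\mathbb R^n\to\mathbb R$ vanishing on $B_{2r\sqrt n}$, and a $J\in\mathcal N$ with values in $\{0,a\eta,\dots,(2^n-1)a\eta\}$, such that $0\le h+J\le\eta$ everywhere and
$$d(g+h+J,\ \eta\mathbb Z)\ge a\eta/8\quad\text{on }Q.$$

*Proof:* By scaling, assume $\eta=1$. Divide $Q$ into $M^n$ closed cubical cells of side $\delta$, so small that $g$ oscillates by at most $a/16$ on each. Give the cell with index $(k_1,\dots,k_n)\in\{0,\dots,M-1\}^n$ the color $c=\sum_i2^{i-1}(k_i\bmod2)$. Distinct cells that touch have different colors. In the coordinates of $Q$, put
$$J(x)=a\sum_{i=1}^n2^{i-1}\sum_{k=1}^{M-1}(-1)^{k+1}\mathcal H(x_i-b-k\delta).$$
Then $J\in\mathcal N$ has the stated values, and each $x\in Q$ belongs to a cell whose color $c$ satisfies $J(x)=ac$.

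Call a cell of color $c$ *critical* if $d(g+ac,\mathbb Z)<a/8$ somewhere on it. Then $d(g+ac,\mathbb Z)\le a/4$ on that cell and on every cell touching it. A different cell touching it has a color $c'$ with $d(ac-ac',\mathbb Z)\ge a$. Hence $d(g+ac',\mathbb Z)\ge3a/4$ throughout this neighboring cell.

Choose a continuous $h:\mathbb R^n\to[0,a/2]$ that equals $a/2$ on the critical cells, and vanishes on $B_{2r\sqrt n}$ and on all cells meeting no critical cell. This is possible because the two closed sets involved are disjoint. On a cell of color $c$, the quantity $d(g+h+ac,\mathbb Z)$ is at least:

- $a/2-a/4$, if the cell is critical;
- $3a/4-a/2$, if it touches a different cell that is critical;
- $a/8$, in the remaining case.

Finally, $0\le h+J\le a/2+(1-a)\le1$. ∎

**Lemma 3.2:** Given $N\geq1$ and $\eta>0$, there is $\kappa>0$ with the following property. For any continuous $g_1,\dots,g_N$ on a remote cube $Q$, there is a scalar $\xi\in\mathcal S_{2^{nN}}$ with $|\xi|\le\eta$ everywhere and $|g_j+\xi|\ge\kappa$ on $Q$ for all $j$.

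*Proof:* Set $\eta_1=\eta/2$ and $\eta_{j+1}=a\eta_j/32$. For $j=1,\dots,N$, obtain $h_j,J_j$ by applying Lemma 3.1, with $\eta_j$, to the continuous function $g_j+h_1+\dots+h_{j-1}$. Let $\xi=\sum_j(h_j+J_j)$. Then $\xi\in\mathcal S_{2^{nN}}$ and $|\xi|\le\eta$.

Fix $j$. For $i<j$, the values of $J_i$ lie in $a\eta_i\mathbb Z\subseteq\eta_j\mathbb Z$, so they do not affect distances to $\eta_j\mathbb Z$. The terms with $i>j$ sum to at most $2\eta_{j+1}=a\eta_j/16$. Therefore
$$|g_j+\xi|\ge d(g_j+\xi,\eta_j\mathbb Z)\ge a\eta_j/16\quad\text{on }Q.$$
Take $\kappa=a\eta_N/16$. ∎

*Proof of Proposition 2.3:* The union of two avoidable sets is avoidable. Indeed, apply the definition to the first with $(N,\eta/2)$, obtaining $(N_1,\tau_1)$. Apply it to the second with $(N_1,\min\{\eta,\tau_1\}/2)$, obtaining $(N_2,\tau_2)$. Two successive perturbations give clearance $\min\{\tau_1/2,\tau_2\}$. By compactness, it is thus enough to treat the intersection of $Z$ with a small closed ball about a point $(x_0,u_0)\in Z$.

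Choose a unit vector $e$ such that $s\mapsto g(x_0,u_0+se)$ vanishes to a finite order $q$ at $0$. Write $u=y+se$ with $y\perp e$. The Malgrange preparation theorem [6, Ch. IV] states that, under this finite-order condition,
$$g(x,y+se)=c(x,y,s)\Big(s^q+\sum_{j<q}a_j(x,y)s^j\Big)$$
near $(x_0,u_0)$, with $c$ and the $a_j$ smooth and $c\neq0$. After multiplying by a cutoff, we may take the $a_j$ to be globally defined.

The real parts $\varphi_1\le\dots\le\varphi_q$ of the roots of this monic polynomial are continuous functions of $(x,y)$. Near $(x_0,u_0)$, the set $Z$ is covered by the zero sets of the functions $s-\varphi_j(x,y)$. Using unions again, we may assume
$$Z\subseteq\{(x,u):x\in\operatorname{int}Q,\ G(x,u)=0\},$$
where $Q$ is remote, $G$ is continuous, and $G(x,u+se)=G(x,u)+s$.

Given $N$ and $\eta$, take $\kappa$ from Lemma 3.2. Let $\psi=h+J\in\mathcal S_N$, and list the values of $J$ as $z_1,\dots,z_N$, with repetitions if necessary. Apply the lemma to $g_j(x)=G(x,h(x)+z_j)$, and put $\psi'=\psi+\xi e$. Then $\psi'\in\mathcal S_{N2^{nN}}$, and its graph misses
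$$W=\{(x,u):x\in\operatorname{int}Q,\ |G(x,u)|<\kappa\}.$$
This open neighborhood of the compact set $Z$ does not depend on $\psi$. Let $\tau$ be the distance from $Z$ to the complement of $W$. ∎

The next proof uses the standard device of differentiating with respect to the weights; see [10].

*Proof of Proposition 2.4:* It suffices to approximate a scalar continuous $h$ vanishing on $B_{2r\sqrt n}$. Let $\mathcal V$ be the uniform closure of $\mathcal N$ on the given compact set, and let $c=3r/2$.

Suppose $|v|<3/2$, and let $\Phi$ be smooth and zero on $(-\infty,0]$. Approximating $\Phi$ by step functions shows that $\Phi(v\cdot x-c)\in\mathcal V$. Taking repeated difference quotients in $v$ gives $x^\alpha\Phi^{(|\alpha|)}(v\cdot x-c)\in\mathcal V$ for each multi-index $\alpha$.

Let $\chi$ be smooth, zero on $(-\infty,0]$ and positive elsewhere, and put
$$w(x)=\sum_{i=1}^n\big[\chi(x_i-c)+\chi(-x_i-c)\big].$$
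Taking for $\Phi$ the iterated primitives of $\chi$, we see that $\mathcal V$ contains all polynomial multiples of $w$. By the Weierstrass theorem it contains all continuous multiples of $w$. The function $h$ is such a multiple, since it vanishes on $[-2r,2r]^n$ and $w>0$ outside $[-c,c]^n$. ∎

### A. An Obstruction for All Activations

Finite differences are a standard way to isolate the terms of a ridge sum; see, e.g., [1]. The idea in Step 3 below, of following a discontinuity along a line into an annulus, is from [12].

*Proof of Proposition 2.5:* Suppose the graph of $f$ over $C_*$ lies in $\mathcal U$. Merge terms so that $f=\sum_{i=1}^k\alpha_i\circ L_i$, with nonzero, pairwise nonproportional linear forms $L_i$. Let $e_i$ be a unit vector in $\ker L_i$, and let $\Delta=\{|x-p|<3\}$.

*Step 1: bounded measurable profiles.* On $L^\infty(\mathbb R^2)$ consider the commuting operators
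$$M_i\phi(x)=k\int_0^{1/k}\phi(x+se_i)\,ds,\qquad N_i=I-M_i .$$
Let $\tilde f$ equal $f$ on $C_*$ and $0$ elsewhere, so that $\tilde f\in L^\infty$. Almost everywhere on $\Delta$, a product of distinct $N_j$ applied to $\tilde f$ is an average of iterated differences of $f$ in the corresponding directions $e_j$.

A difference in direction $e_j$ annihilates $\alpha_j\circ L_j$. Hence, almost everywhere on $\Delta$, we have $N_1\cdots N_k\tilde f=0$, and $f_i=(\prod_{j\ne i}N_j)\tilde f$ depends only on $L_ix$. Averaging over chords, we can write $f_i=\beta_i\circ L_i$ almost everywhere on $\Delta$, with $\beta_i:\mathbb R\to\mathbb R$ bounded and measurable. Also $M_if_i=f_i-N_if_i=f_i$ there.

Expand $\tilde f=\prod_i(M_i+N_i)\tilde f$. Every term containing two factors $M_i,M_j$ is continuous, because $M_iM_j$ is convolution with an integrable function. Thus
$$f=g+\sum_i\beta_i\circ L_i\quad\text{a.e. on }\Delta,\qquad g\text{ continuous}. \tag{3}$$

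*Step 2: semicontinuous profiles.* Put $\gamma_i(t)=\lim_{\delta\downarrow0}\operatorname{ess\,sup}_{|s-t|<\delta}\beta_i(s)$. Then $\beta_i\le\gamma_i$ almost everywhere. Since $\gamma_i$ is bounded and upper semicontinuous, its continuity points form a dense $G_\delta$ set $G_i$. Let
$$G=\{x\in\Delta:L_ix\in G_i\text{ for all }i\},\qquad F=g+\sum_i\gamma_i\circ L_i .$$
By Baire's theorem, $G$ is dense in $\Delta$. We claim that
$$(x,F(x))\in\overline{\mathcal U}\qquad\text{for all }x\in G. \tag{4}$$

Fix $x\in G$ and $\eta>0$. Take an open disk $E_0\subseteq\Delta$ about $x$, of radius less than $\eta$, on which $g$ and each $\gamma_i\circ L_i$ differ from their values at $x$ by less than $\eta$. By the definition of $\gamma_i$ and the inequality $\beta_i\le\gamma_i$, the set
$$A_i=\{t:|\beta_i(t)-\gamma_i(L_ix)|<\eta\}$$
has positive measure in every open subinterval of $L_i(E_0)$.

We show inductively that $E_j=E_{j-1}\cap L_j^{-1}(A_j)$ has positive area. Choose $z$ with $L_jz=1$. The length of $E_{j-1}\cap\{L_j=t\}$ is
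$$\int 1_{E_0}(tz+se_j)\prod_{i<j}1_{A_i}(tL_iz+sL_ie_j)\,ds .$$
This is continuous in $t$, because $L_ie_j\ne0$ and translation is continuous in $L^1_{\rm loc}$. It is therefore positive on an open subinterval of $L_j(E_0)$. That interval meets $A_j$ in positive measure, and Fubini's theorem completes the induction.

Pick $y\in E_k$ at which (3) holds. Then $|y-x|<\eta$ and $|f(y)-F(x)|<(k+1)\eta$. Letting $\eta\to0$ proves (4).

*Step 3: the contradiction.* Let
$$o_i(t)=\lim_{\delta\downarrow0}\operatorname{diam}\gamma_i\big(G_i\cap(t-\delta,t+\delta)\big).$$
This function is upper semicontinuous and vanishes on $G_i$. So $D_i=\{o_i\ge1/(10k)\}$ is closed and nowhere dense.

We have $o_i(t)\le2/5$ for all $t\in L_i(\Delta)$. To see this, use Baire's theorem to choose $y$ with $L_iy=t$, $2<|y-p|<3$, and $L_jy\in G_j$ for $j\ne i$. Then $F-\gamma_i\circ L_i$ is continuous at $y$. By Baire's theorem on parallel lines, any sequence in $G_i$ tending to $t$ is the image under $L_i$ of a sequence in $G$ tending to $y$, apart from finitely many terms. By (4), $|F|\le1/5$ on $G$ near $y$. The bound follows.

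Let $\Delta'$ be the set of $x\in\Delta$ such that $L_ix\in D_i$ for at most one $i$. At a point of $\Delta'$, the oscillation of $F|_G$ is at most $2/5+1/10<3/5$. By (4), near such a point either $F\le1/5$ throughout $G$, or $F\ge4/5$ throughout $G$. Which alternative holds is locally constant on $\Delta'$. The first holds where $|x-p|>2$, and the second where $|x-p|<1$.

It remains to see that $\Delta'$ is connected and dense in $\Delta$. It is obtained by successively removing finitely many sets of the form $D_i\times D_j$, in the coordinates $(L_i,L_j)$. In any open coordinate rectangle, the complement of such a set is a union of full horizontal and full vertical segments, and is dense and connected. So its removal from a connected open set leaves a dense connected open subset. This completes the contradiction. ∎

## IV. STABILIZATION

Suppose the origin is locally asymptotically stable for $x^+=P(x,0)$. By [12, Lemma 4.1], there is a bounded open neighborhood $O_0$ of $0$ such that $\overline{O_0}$ lies in the zero-input domain of attraction and $P(\overline{O_0},0)\subseteq O_0$. (Take the set called $L_0$ there.) Put $u_0=0$.

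A *chain* is a finite list $(O_0,u_0),\dots,(O_l,u_l)$ of bounded open sets and control values such that
$$P(\overline{O_i},u_i)\subseteq V_{i-1}\quad(0\le i\le l), \tag{5}$$
where $V_j=O_0\cup\dots\cup O_j$ for $j\ge 0$ and $V_j=O_0$ for $j<0$. Ordered families of this type underlie [12] and the patchy feedbacks of [2].

**Lemma 4.1:** Suppose each point of a compact set $Y$ can be steered into $O_0$ by controls in $A\subseteq\mathbb R^m$. Then any chain can be extended, using controls in $A$, to one that covers $Y$.

*Proof:* Let $x_0\in Y$, and let controls $v_0,\dots,v_{t-1}\in A$ lead through $x_1,\dots,x_t$, with $x_t\in O_0$. Set $W_t=O_0$. Working backward, choose bounded open sets $W_j\ni x_j$ with $P(\overline{W_j},v_j)\subseteq W_{j+1}$. The list $(W_{t-1},v_{t-1}),\dots,(W_0,v_0)$ can be appended to any chain. Finitely many of the sets $W_0$ cover $Y$; append their lists. ∎

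The next lemma puts the switching surfaces in general position. It is a dimension count over polynomials, of the kind used in embedding theory [11].

**Lemma 4.2:** Let $P$ be smooth, $l\ge1$, and $D\ge n+ml$. Almost every polynomial $\sigma$ on $\mathbb R^n$ of degree at most $D$ has the following property. If $1\le t\le l$ and $P(x,\cdot)$ is not flat at $\omega\in(\mathbb R^m)^t$, then $\sigma(P(x,\cdot))$ has a nonzero Taylor series at $\omega$.

*Proof:* Let $\Pi$ be this space of polynomials. Fix $t$ and a pair $(x_0,\omega_0)$ at which flatness fails. For some direction $e$,
$$P(x_0,\omega_0+se)=y_0+s^qz+O(s^{q+1}),\qquad z\ne0,\quad q\ge1.$$
Consider the linear functionals on $\Pi$
$$\Lambda_i^{x,\omega}(\sigma)=\frac{d^{qi}}{ds^{qi}}\,\sigma(P(x,\omega+se))\Big|_{s=0},\qquad i=0,\dots,D.$$
At $(x_0,\omega_0)$, their values on the polynomials $(z\cdot(y-y_0))^j$, $j=0,\dots,D$, form a triangular matrix with nonzero diagonal. They are therefore independent for all $(x,\omega)$ in an open neighborhood $W$ of $(x_0,\omega_0)$.

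Their common zero set in $W\times\Pi$ is a smooth manifold of dimension
$$n+mt+\dim\Pi-(D+1)<\dim\Pi .$$
Its projection to $\Pi$ has measure zero. Countably many such sets $W$ cover all the pairs in question, for all $t\le l$. ∎

*Proof of Theorem 1:* Let $C$ be compact. Choose $r>0$ with $B_{2r\sqrt n}\subseteq O_0$, and use this $r$ to define $\mathcal N$ and $\mathcal S_N$.

*Step 1: a chain with room for one wrong control.* By Lemma 4.1, take a chain with $C\subseteq V_k$, $k\ge1$. Put $R_0=1+\max_{i\le k}|u_i|$. Extend the chain to an index $l\ge k$ so that
$$P(\overline{V_k}\times B_{R_0})\subseteq V_l. \tag{6}$$
Put $X=\overline{V_l}$ and $R=1+\max_{i\le l}|u_i|$.

Choose $\varepsilon\in(0,1]$ so small that, for each $i$, the open set
$$\Omega_i=\{x:P(x,u)\in V_{i-1}\text{ whenever }|u-u_i|\le\varepsilon\}$$
contains $\overline{O_i}$.

There is an open ball $B'$ about $0$ from which zero-input trajectories stay in $B_r$ and tend to $0$. Attraction is uniform on compact subsets of the domain of attraction, so for some $s$ the zero input takes $\overline{O_0}$ into $B'$ in $s$ steps. Decrease $\varepsilon$ so that every sequence of $s$ controls of norm at most $\varepsilon$ does the same. Such controls also keep $O_0$ invariant, since $O_0\subseteq\Omega_0$. We obtain:

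(L) If $K=0$ on $B_r$ and $|K|\le\varepsilon$ on $O_0$, then $K$ stabilizes $O_0$.

*Step 2: switching surfaces.* For $0\le i\le l$, the Weierstrass theorem gives a polynomial $\sigma_i$ with
$$\sigma_i<0\text{ on }\overline{O_i},\qquad\sigma_i>0\text{ on }X\setminus\Omega_i. \tag{7}$$
These conditions are open among polynomials of any sufficiently large bounded degree. So we may also require that each $\sigma_i$ have the property in Lemma 4.2. The product $\sigma=\sigma_0\cdots\sigma_l$ then has that property too, since a product of nonzero formal power series is nonzero.

For $0\le t\le l$, define the closed set
$$\Sigma_t=\{x\in\mathbb R^n:\ \sigma(P(x,\omega))=0\text{ for all }\omega\in(\mathbb R^m)^t\}.$$
Thus $\Sigma_0=\{\sigma=0\}$, and $\Sigma_t$ consists of the states forced onto $\Sigma_0$ at time $t$.

Let $1\le t\le l$. By nonflatness, either $P(x,\cdot)$ is constant on $(\mathbb R^m)^t$, or $\sigma(P(x,\cdot))$ has a nonzero Taylor series everywhere. Hence:

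(a) If $x\in\Sigma_t$, then $P(x,\cdot)$ is constant on $(\mathbb R^m)^t$.

(b) If $x\notin\Sigma_t$, then $\sigma(P(x,\cdot))$ has a nonzero Taylor series at every point of $(\mathbb R^m)^t$.

The constant in (a) can be computed using the controls of the chain. By (5), it lies in $V_k$ if $x\in C$, and it lies in $O_0$ if $x\in X$ and $t=l$. By compactness there is therefore $\rho_*>0$ such that, for all control sequences with entries in $B_R$,
$$x\in C,\ \ d(x,\Sigma_t)<\rho_*\ \Longrightarrow\ P(x,\omega)\in V_k\qquad(\omega\text{ of length }t\le l), \tag{8}$$
$$x\in X,\ \ d(x,\Sigma_l)<\rho_*\ \Longrightarrow\ P(x,\omega)\in O_0\qquad(\omega\text{ of length }l). \tag{9}$$
Indeed, in each case the states for which some such $\omega$ violates the conclusion form a compact set disjoint from the relevant $\Sigma_t$. For $t=0$, (8) just says $C\subseteq V_k$.

*Step 3: the clearances.* Put $\rho_l=\rho_*$, $N_l=1$, and $\eta_l=\varepsilon/2$. For $t=l-1,\dots,0$ in turn, consider the compact sets
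$$Y_t=\{(x,u):\ x\in X\setminus O_0,\ \ d(x,\Sigma_{t+1})\ge\rho_{t+1},\ \ |u|\le R\},$$
$$Z_t=\{(x,u)\in Y_t:\ P(x,u)\in\Sigma_t\}.$$

We claim that $Z_t$ is avoidable. Let $(\bar x,\bar u)\in Z_t$. Then $|\bar x|>2r\sqrt n$ and $\bar x\notin\Sigma_{t+1}$. Apply (b) at the control sequence $(\bar u,0,\dots,0)$ of length $t+1$. It gives a multi-index $\beta$ such that the smooth function
$$g(x,u)=\partial_\omega^\beta\,\sigma\big(P(P(x,u),\omega)\big)\Big|_{\omega=0},\qquad\omega\in(\mathbb R^m)^t,$$
has the property that $g(\bar x,\cdot)$ has a nonzero Taylor series at $\bar u$. (For $t=0$, this is $g=\sigma\circ P$.) By the definition of $\Sigma_t$, the function $g$ vanishes on $Z_t$. Proposition 2.3 proves the claim.

Let $(N_t,\tau_t)$ be given by Definition 2.2 for $Z_t$ and $(N_{t+1},\eta_{t+1})$. Put $\eta_t=\min\{\eta_{t+1}/2,\ \tau_t/4\}$. The points of $Y_t$ at distance at least $\tau_t/2$ from $Z_t$ form a compact set whose image under $P$ misses $\Sigma_t$. So we can choose $\rho_t\in(0,\rho_*]$ such that
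$$(x,u)\in Y_t,\ \ d((x,u),Z_t)\ge\tau_t/2\ \Longrightarrow\ d(P(x,u),\Sigma_t)\ge\rho_t. \tag{10}$$
This completes the recursion. No feedback has been chosen so far.

*Step 4: the feedback.* By compactness, choose $\delta>0$ such that $|\sigma_i(x)|\ge\delta$ for all $i$ whenever $x\in X$ and $d(x,\Sigma_0)\ge\rho_0$. Define
$$\lambda_i=\max\{0,\min\{1,1-\sigma_i/\delta\}\},\qquad\psi=\sum_{i=0}^lu_i\lambda_i\prod_{j<i}(1-\lambda_j).$$
Since $\lambda_i=1$ on $O_i$, the values of $\psi$ on $V_j$ are convex combinations of $u_0,\dots,u_j$. In particular $\psi=0$ on $O_0$, so $\psi\in\mathcal S_1$.

Start with $\psi_l=\psi$. For $t=l-1,\dots,0$, choose $\psi_t\in\mathcal S_{N_t}$ within $\eta_{t+1}$ of $\psi_{t+1}$, with graph at distance at least $\tau_t$ from $Z_t$. By Proposition 2.4, choose $K$ with coordinates in $\mathcal N$ such that $|K-\psi_0|\le\eta_0$ on $X$.

The map $K$ is a one-hidden-layer threshold net vanishing on $B_r$. On $X$,
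$$|K-\psi_t|\le\eta_0+\dots+\eta_t\le2\eta_t\qquad(0\le t\le l).$$
For $t=l$ this gives $|K-\psi|\le\varepsilon$. Hence $|K|\le\varepsilon$ on $O_0$, $|K|\le R_0$ on $V_k$, and $|K|\le R$ on $X$.

For $t<l$ we have $2\eta_t\le\tau_t/2$. The contrapositive of (10) then gives
$$x\in X\setminus O_0,\ \ d(P(x,K(x)),\Sigma_t)<\rho_t\ \Longrightarrow\ d(x,\Sigma_{t+1})<\rho_{t+1}. \tag{11}$$

We also have, for $0\le j\le l$,
$$x\in V_j,\ \ d(x,\Sigma_0)\ge\rho_0\ \Longrightarrow\ P(x,K(x))\in V_{j-1}. \tag{12}$$
Indeed, at such a point every $\lambda_i$ is $0$ or $1$, and $\psi(x)=u_i$ for the least $i$ with $\sigma_i(x)<0$. By (7), $i\le j$ and $x\in\Omega_i$. Since $|K(x)-u_i|\le\varepsilon$, (12) follows.

*Step 5: convergence.* By (L), it is enough to show that every closed-loop trajectory with $x(0)\in C$ enters $O_0$. Suppose one does not. Call a time $t$ *bad* if $d(x(t),\Sigma_0)<\rho_0$. We show by induction that the trajectory stays in $V_l$ and that every bad time is less than $l$.

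Assume $x(0),\dots,x(t)\in V_l$. If $t$ is not bad, then $x(t+1)\in V_l$ by (12). If $t$ is bad, repeated use of (11) gives
$$d(x(t-j),\Sigma_j)<\rho_j\le\rho_*\qquad\text{for }0\le j\le\min\{t,l\}.$$
If $t\ge l$, then (9), applied to $x(t-l)$, gives $x(t)\in O_0$, which is excluded. So $t<l$, and (8), applied to $x(0)$, gives $x(t)\in V_k$. Then $|K(x(t))|\le R_0$, and $x(t+1)\in V_l$ by (6). This completes the induction.

Thus $x(l)\in V_l$, and no time $t\ge l$ is bad. Applying (12) $l$ times gives $x(2l)\in O_0$, a contradiction. ∎

*Proof of Theorem 2:* We use the reduction of [12]. Choose $F$ stabilizing the linearization, and put $\tilde P(x,u)=P(x,Fx+u)$. The new system is asymptotically controllable, and its origin is locally asymptotically stable under zero input.

For fixed $x$ and $t$, the control sequences of the two systems correspond through the map $(u(j))_{j<t}\mapsto(u(j)+Fx(j))_{j<t}$. This is a diffeomorphism, because $x(j)$ depends smoothly on the earlier controls only. Hence $\tilde P$ is nonflat. Theorem 1 gives a net $K$ for $\tilde P$, and $Fx+K(x)$ is the required feedback. ∎

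### A. Limits of the Result

The first example is a variant of the classical obstruction to continuous feedback [13].

**Example 4.3:** The scalar system $x^+=x(u^3-3u-x)^2$ satisfies the hypotheses of Theorem 1. It is polynomial, each state can be sent to $0$ in one step, and $P(x,0)=x^3$. We show that no continuous $K$ stabilizes $[-4,4]$.

Suppose one does. The multiplier $(K(x)^3-3K(x)-x)^2$ cannot equal $1$ at a nonzero point of $[-4,4]$, since that point would be fixed. It cannot exceed $1$ throughout $(0,4]$ or throughout $[-4,0)$, since the origin would be unstable. Hence $|K^3-3K-x|\le1$ on $[-4,4]$.

This forces $K(-4)<-2$ and $K(4)>2$. So there are $x_1<x_2$ with $K(x_1)=-1$ and $K(x_2)=1$. But the same inequality gives $x_1\ge1$ and $x_2\le-1$, a contradiction.

*Proof of Theorem 3:* As in [12, Prop. 4.4], we make wrong controls trap the state. The closed set
$$E=\{|x-p|\le\tfrac32,\ u=1\}\cup\{|x-p|\ge\tfrac32,\ u=0\}$$
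is contained in $\mathcal U$. Choose a smooth $\mu:\mathbb R^3\to[0,1]$ equal to $0$ on $E$ and to $1$ outside $\mathcal U$, and let
$$P(x,u)=\mu(x,u)\,x .$$
Every state is sent to $0$ by $u=0$ or by $u=1$, and $P(x,0)=0$ near the origin.

If $K$ is a measurable sum of ridge functions, Proposition 2.5 gives $x\in C_*$ with $(x,K(x))\notin\mathcal U$. This $x$ is a fixed point of the closed loop, and it is nonzero because $0\notin C_*$. ∎

### B. The Size of the Second Layer

Successive chopping by half-spaces, and the conversion of the resulting decision list into a threshold function, are known techniques for classifying finite data; see [3] and its references. Here we chop up a whole ball.

**Lemma 4.4:** Given $R,\delta>0$, there are open half-spaces $H_1,\dots,H_{M-1}$ such that, with $H_M=\mathbb R^n$, each cell
$$T_\nu=(B_R\cap H_\nu)\setminus(H_1\cup\dots\cup H_{\nu-1})$$
has diameter at most $\delta$.

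*Proof:* Choose $\kappa\in(0,1)$ with $2R\sqrt{1-\kappa^2}\le\delta$. Choose finitely many unit vectors $v$ such that $\max_v v\cdot x\ge\sqrt\kappa\,|x|$ for all $x$.

Suppose that what remains of $B_R$ lies in $B_s$, with $s\le R$. Each cap $B_s\cap\{v\cdot x>\kappa s\}$ lies within distance $s\sqrt{1-\kappa^2}$ of $\kappa sv$, so it has diameter at most $\delta$. Removing these half-spaces one at a time leaves a subset of $B_{s\sqrt\kappa}$. Repeat until the radius is at most $\delta/2$. ∎

*Proof of Theorem 4:* Necessity holds because a net (2) takes its values in $A$.

For sufficiency, Lemma 4.1 gives a chain with controls in $A$ and $C\subseteq V_l$. Choose $\delta>0$ such that $P(x,u_i)\in V_{i-1}$ whenever $d(x,O_i)\le\delta$. Apply Lemma 4.4 with $B_R\supseteq V_l$.

Assign to the cell $T_\nu$ the value $u_i$, where $i$ is the least index with $T_\nu\cap O_i\ne\emptyset$, or the value $0$ if there is no such index. Write the assigned value as $c_0+\sum_jb_{\nu j}c_j$ with $b_{\nu j}\in\{0,1\}$, and put
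$$g_j=\sum_{\nu=1}^M(2b_{\nu j}-1)\,2^{-\nu}\,1_{H_\nu}.$$
Each $g_j$ is a one-hidden-layer threshold net. On $T_\nu$, the terms before the $\nu$th vanish, and the later ones sum to less than $2^{-\nu}$ in absolute value. So $\mathcal H(g_j)=b_{\nu j}$ there, and the net $K$ in (2) takes the assigned value on each cell.

If $x\in V_j$, then $K(x)=u_i$ for some $i\le j$ with $d(x,O_i)\le\delta$. Hence $P(x,K(x))\in V_{j-1}$. Every trajectory from $C$ therefore enters $O_0$ within $l$ steps. Since $K=0$ on $O_0$, it follows that $K$ stabilizes $C$. ∎

## REFERENCES

[1] R. Aliev and V. Ismailov, "A representation problem for smooth sums of ridge functions," arXiv:2002.00587, 2020.

[2] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, pp. 445–471, 1999.

[3] M. Anthony, "Generalization error bounds for threshold decision lists," *J. Mach. Learn. Res.*, vol. 5, pp. 189–217, 2004.

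[4] G. Brightwell, C. Kenyon, and H. Paugam-Moisy, "Multilayer neural networks: One or two hidden layers?" in *Advances in Neural Information Processing Systems 9*, 1996, pp. 148–154.

[5] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automat. Contr.*, vol. 42, pp. 1394–1407, 1997.

[6] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. New York: Springer, 1973.

[7] S. Hanba, "Controllability to the origin implies state-feedback stabilizability for discrete-time nonlinear systems," arXiv:1505.05937, 2015.

[8] C. M. Kellett and A. R. Teel, "Discrete-time asymptotic controllability implies smooth control-Lyapunov function," *Syst. Control Lett.*, vol. 52, pp. 349–359, 2004. See also [7].

[9] S. Khalife, H. Cheng, and A. Basu, "Neural networks with linear threshold activations: Structure and algorithms," *Math. Program.*, vol. 206, 2024.

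[10] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, pp. 861–867, 1993.

[11] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, pp. 579–616, 1991.

[12] E. D. Sontag, "Feedback stabilization using two-hidden-layer nets," *IEEE Trans. Neural Networks*, vol. 3, pp. 981–990, 1992.

[13] E. D. Sontag and H. J. Sussmann, "Remarks on continuous feedback," in *Proc. IEEE Conf. Decision and Control*, 1980, pp. 916–921.
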